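# One Missing Bit Can Cost Half the Entropy: Sharp Bounds on Spoiling for Min-Entropy Chain Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-entropy obeys a strong chain rule after conditioning on some auxiliary, or *spoiled*, bits. For $t$ blocks over an alphabet of size $q$, Skórski (2017) bounded their number by $t\cdot O(\log\log q+\log\log(1/\epsilon)+\log t)$, where $\epsilon$ is the failure probability, and left lower bounds open.

We show that a cost linear in $t$ is unavoidable even for a source that misses only *one bit* of min-entropy, and we find the exact constant. For every $\eta>0$ and all large $t$, some such source needs $(\Delta_q-\eta)t$ spoiled bits, where $\Delta_q=\log q-\frac1q\log q!$. For fixed $\epsilon$, every source that misses $o(t)$ bits needs at most $(\Delta_q+o(1))t$. For a string of bits the cost is half of its length. For large alphabets it approaches $\log e$ bits per block.

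The obstruction survives smoothing. For $1\le D\le ct$, where $c=c(\eta)>0$, some source missing at most $D$ bits is $(1-2^{-cD})$-far from all mixtures of block sources that lose at most $(\Delta_q-\eta)t$ bits, however each component distributes its loss among the blocks. The example is non-explicit and is built by selecting committees at many scales.

For sources of unrestricted entropy, we show that the worst-case cost is $t\log(1+\frac12+\dots+\frac1q)$, up to an additive term logarithmic in $t$, $\log q$ and $\log(1/\epsilon)$.

## I. Introduction

### A. Strong Chain Rules and Spoiling

For a source $Y=(Y_1,\dots,Y_t)$ over $[q]=\{1,\dots,q\}$, call
$$H_{\rm blk}(Y)=\sum_{i=1}^t H_\infty(Y_i\mid Y_{<i})$$
its *block entropy*. The conditional min-entropies here are worst-case. We always have $H_{\rm blk}(Y)\le H_\infty(Y)$, and a strong chain rule says that the two are nearly equal. This is the property that lets one treat $Y$ as a block source [CG88] without giving up entropy.

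The property fails in general. Skórski [Sko17] proposed restoring it by spoiling knowledge [BBCM95]: reveal a short string $S$, and ask for the chain rule under most values of $S$. His bound on the length of $S$ is $t\cdot O(\log\log q+\log\log(1/\epsilon)+\log t)$. He remarked that it can probably be improved, and deferred the discussion of lower bounds.

### B. Need for Lower Bounds

Spoiling $m$ bits can cost $m$ bits of min-entropy, so the length of $S$ enters every application. The bound above is useful for long blocks, but says nothing about a long sequence of short ones.

A natural hope is that good sources are cheap. The uniform source needs no spoiling. A uniform key that has leaked one bit is almost uniform on most individual blocks, in the sense of Shannon entropy. One might therefore expect that $o(t)$ spoiled bits repair its chain rule. We show that this is false, and that one leaked bit can be as expensive as any $o(t)$ leaked bits.

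### C. Our Contribution

Put
$$\lambda_q=\frac{\log q!}{q},\qquad \Delta_q=\log q-\lambda_q,\qquad h_q=1+\frac12+\dots+\frac1q .$$
Then $\Delta_2=\frac12$, and $\Delta_q\to\log e\approx1.44$ as $q\to\infty$.

**Theorem** (Informal: the price of a chain rule). *Fix a failure probability $\epsilon\le\frac12$, and ask for the chain rule up to one bit of total slack.*

*(a) Over sources that miss at most $D$ bits of min-entropy, where $1\le D=o(t)$, the worst-case number of spoiled bits is $(\Delta_q\pm o(1))t$ as $t\to\infty$.*

*(b) Over all sources it is $t\log h_q\pm O(\log t+\log\log 2q)$.*

The formal statement is Corollary 2. The main result is the lower bound in (a) for $D=1$, which follows from Theorem 1. For bits, Theorem 1 gives a set containing half of all strings, from which every source of block entropy $0.51t$ escapes with probability bounded away from zero. The set has this property for all large $t$, with the same bound on the probability.

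Part (b) shows that the term $t\log\log q$ in [Sko17] is necessary, with leading coefficient one as $t$ and $q$ grow. It also shows that $\log t$ and $\log\log(1/\epsilon)$ need not be paid for every block.

All results concern the chain rule in the given order of the blocks.

#### 1) Our Tools

*a) Traps.* On a short interval of length $L$ we construct an exponentially rare pattern that every block source of entropy rate above $\lambda_q/\log q$ produces with probability $2^{-O(L)}$. Forbidding this pattern on all intervals would remove too many strings. With a budget of one bit we can inspect only a constant number of intervals, and a block source could place its low-entropy blocks on any fixed ones.

*b) Committees.* We therefore let the string itself decide where it is inspected. A committee of positions is shrunk repeatedly until it has constant size. The seed for each shrinking step is a list of the members that fell into a trap. Every step is carried out in many windows, and the results are merged. As a result, the losses at the different scales form a convergent series, although the number of scales is unbounded.

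*c) Trees.* For the upper bounds we cover the source by regular trees, using a counting lemma from the theory of order shattering.

### D. Related Works

The argument in [Sko17] makes the conditional probabilities of the *original* source nearly constant on each part of a partition. This does not automatically transfer to the *conditioned* source: take the uniform source on $\{0,1\}^2$ and the part $\{00,01,10\}$. Our upper bound is proved directly for the conditioned source. Other decompositions into regular pieces appear in [ANSTV07] and, following Bourgain, in [KS19].

The closest lower bound we know comes from extractors for online bit-fixing sources. Chattopadhyay, Gurumukhani, Ringach and Servedio [CGRS24] give such an extractor tolerating $t/(C\log t)$ bad bits. Its larger preimage is a source missing one bit that loses $\Omega(t/\log t)$ bits in any decomposition whose bits are each either uniform or determined by the past. Our bound is linear and has the optimal constant. It also holds for arbitrary block sources, in which every block may be biased.

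Deterministic condensers also separate block sources from general sources [DMOZ23]. To reach a constant entropy gap, they restrict the number or the placement of the bad blocks. In our problem a constant fraction of the blocks may be bad, in any positions.

The order of the blocks is essential. By [KKL88], $O(t/\log t)$ bits that may depend on all the others can steer a uniform string into any set of density $\frac12$, with any fixed probability below one.

Our construction borrows the lightest-bin rule from Feige [Fei99], and the use of samplers for committee selection from Russell and Zuckerman [RZ01]. Ideas from leader election were applied to online sources in [CGRS24]. The traps play the role of the tribes of [BL85], and the recursion follows the merge-and-reduce pattern of [BS80]. The counting lemma for trees is known [ARS02, FRR06].

### E. Applications

In [Sko17], spoiling is used to reprove the sampling lemma of Nisan and Zuckerman [NZ96, Vad03] by splitting a source into blocks. Section V determines the loss in this splitting step for nearly uniform sources, even when any amount of auxiliary information is allowed.

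### F. Organization

Section II fixes notation, and Section III proves the auxiliary lemmas. Section IV contains the main lower bound and the matching upper bounds. Section V gives the application, and Section VI concludes.

## II. Preliminaries

### A. Basic Notation

Logarithms are binary, and $q\ge2$. The *density* of a subset of a finite set is its relative size. If $t$ is a power of two, the *dyadic intervals* of $[t]$ are those obtained from $[t]$ by repeated halving, including $[t]$ itself.

Let $W$ be uniform on $[q]$, and put $C=\log(q/W)$. Then
$$\mathbb E\,C=\Delta_q,\qquad \Pr[C>y]\le 2^{-y}\quad(y\ge0). \tag{1}$$
In particular $\Delta_q\le\log e<\frac32$.

### B. Entropies and Spoilers

We write $H_\infty(X)=-\log\max_x\Pr[X=x]$. The quantity $H_\infty(X\mid X')$ is the minimum of $H_\infty(X\mid X'=x')$ over the support of $X'$. Distances between distributions are in total variation.

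**Definition 1** (Deficiency). A source $X$ on $[q]^t$ *misses at most $D$ bits* if $H_\infty(X)\ge t\log q-D$. For a source $Y$, the *deficiency of block $i$* is
$$d_i=\log q-H_\infty(Y_i\mid Y_{<i})\ge0 .$$
The deficiency of an interval $I$ is $d(I)=\sum_{i\in I}d_i$.

Thus $H_{\rm blk}(Y)\ge(\lambda_q+\eta)t$ is equivalent to $d([t])\le(\Delta_q-\eta)t$. Conditioned on any value of the blocks preceding $I$, the source $Y_I$ has total deficiency at most $d(I)$.

**Definition 2** (Spoiler). A random variable $S$, jointly distributed with $X$, is an *$(m,s,\epsilon)$-spoiler* for $X$ if it takes at most $2^m$ values and, with probability at least $1-\epsilon$ over $\sigma\gets S$,
$$H_{\rm blk}(X\mid S=\sigma)\ge H_\infty(X\mid S=\sigma)-s .$$

Our lower bounds allow randomized spoilers. Our upper bounds use deterministic ones.

### C. Samplers

Suppose that a finite set $\Omega$ is divided into $N$ *strata* of equal size. A *transversal* is a set containing exactly one element of each stratum. The following is a standard probabilistic construction.

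**Lemma 1** (Stratified samplers). *Let $\theta>0$, and let $\mathcal Z$ be a finite set of seeds with $\log|\mathcal Z|+1\le\theta^2N$. There is a map $\mathsf{Samp}$ from seeds to transversals such that, for every $\Gamma\subseteq\Omega$, fewer than $|\Omega|$ seeds $Z$ satisfy*
$$\frac{|\mathsf{Samp}(Z)\cap\Gamma|}{N}<\frac{|\Gamma|}{|\Omega|}-\theta .$$
*We call these seeds bad for $\Gamma$.*

*Proof.* Choose the transversals independently and uniformly. By Hoeffding's inequality, a given seed is bad for a given $\Gamma$ with probability at most $e^{-2\theta^2N}$. So the probability that some $\Gamma$ has $|\Omega|$ bad seeds is at most $(2|\mathcal Z|e^{-2\theta^2N})^{|\Omega|}<1$. ∎

## III. Auxiliary Lemmas

The first lemma reduces lower bounds on spoilers to upper bounds on block entropy.

**Lemma 2** (A typical spoiled source). *If $X$ has an $(m,s,\frac12)$-spoiler, then some source $Y$ supported within the support of $X$ has $H_{\rm blk}(Y)\ge H_\infty(X)-m-s-1$.*

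*Proof.* Some value $\sigma$ satisfying the inequality in Definition 2 has probability at least $2^{-m-1}$. Conditioning on it lowers min-entropy by at most $m+1$. Take $Y=(X\mid S=\sigma)$. ∎

The constant $\Delta_q$ enters the lower bound through the next lemma. None of the constants $a,b,g$ depends on $q$.

**Lemma 3** (Traps). *For every $\eta\in(0,1)$ there are $a\in(0,1]$, $b>0$ and an integer $g$ with the following property. For all $q$ and $L$ there are sets $E_z\subseteq[q]^L$, indexed by $z\in[g]^L$, such that:*

*(a) every $x\in[q]^L$ belongs to at most a $2^{-aL}$ fraction of the sets $E_z$;*

*(b) every source $Y$ on $[q]^L$ of total deficiency at most $(\Delta_q-\eta)L$ satisfies $\Pr[Y\in E_z]\ge2^{-bL}$ for every $z$.*

*Proof.* Choose $M\ge1$ with $2^{-M}\log e\le\eta/8$, and an integer $g\ge8M/\eta$. For $n\in[g]$ and $x\in[q]$, let $\pi_n(x)\in[q]$ be congruent to $x+\lfloor nq/g\rfloor$ modulo $q$. Define the cost $\varphi_n(x)=\log(q/\pi_n(x))\ge0$, and put
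$$E_z=\Big\{x\in[q]^L:\ \sum_{i=1}^L\varphi_{z_i}(x_i)\le(\Delta_q-\eta/2)L\Big\}.$$

For (a), fix a symbol $x$ and take $n$ uniform. For an integer $0\le v\le q$, the event $\pi_n(x)\le v$ says that $nq/g$ lies in a half-open arc of length $v$ in $\mathbb R/q\mathbb Z$. Its probability is therefore at least $v/q-1/g$. Hence $\Pr[\varphi_n(x)>y]\ge\Pr[C>y]-1/g$ for every $y\ge0$. Integrating over $[0,M]$ and using (1) gives
$$\mathbb E\min\{\varphi_n(x),M\}\ge\Delta_q-2^{-M}\log e-M/g\ge\Delta_q-\eta/4 .$$
By Hoeffding's inequality, a fixed word lies in a random $E_z$ with probability at most $\exp(-\eta^2L/(8M^2))$. Take $a=\eta^2/(8M^2)$.

For (b), note that $\pi_{z_i}$ is a permutation. So fewer than $q2^{-d_i-\eta/2}$ symbols have cost above $d_i+\eta/2$ at position $i$. Given any past, each has probability at most $2^{d_i}/q$. With probability at least $(1-2^{-\eta/2})^L$, the cost at every position $i$ is therefore at most $d_i+\eta/2$, and then $Y\in E_z$. Take $b=-\log(1-2^{-\eta/2})$. ∎

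For $w\in[q]^t$, a *tree of shape $w$* is a nonempty set $B\subseteq[q]^t$ in which, for each $i$, every prefix of length $i-1$ extends to exactly $w_i$ prefixes of length $i$. Its size is $\|w\|:=\prod_iw_i$. We include the short proof of the following known fact.

**Lemma 4** (Order shattering [ARS02, FRR06]). *Every $V\subseteq[q]^t$ contains trees of at least $|V|$ different shapes.*

*Proof.* Induct on $t$, the case $t=1$ being clear. Put $V_x=\{x':(x,x')\in V\}$ for $x\in[q]$. Let $n(w')$ be the number of symbols $x$ such that $V_x$ contains a tree of shape $w'$. Then $V$ contains trees of the shapes $(1,w'),\dots,(n(w'),w')$. By induction, $\sum_{w'}n(w')\ge\sum_x|V_x|=|V|$. ∎

## IV. Main Result

### A. Lower Bound

**Theorem 1** (Dense sets that block sources must leave). *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all $q\ge2$, all $t$, and all integers $1\le D\le ct$. There is a set $F\subseteq[q]^t$ of density at least $2^{-D}$ such that every source $Y$ on $[q]^t$ satisfies*
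$$H_{\rm blk}(Y)\ge(\lambda_q+\eta)t\quad\Longrightarrow\quad\Pr[Y\in F]\le2^{-cD}.$$

**Corollary 1** (One missing bit). *For every $\eta\in(0,1)$, all $t\ge t_0(\eta)$ and all $q$, there is a source missing at most one bit for which every $(m,s,\frac12)$-spoiler satisfies*
$$m+s\ge(\Delta_q-\eta)t-2 .$$

*Proof of Corollary 1.* Let $X$ be uniform on the set $F$ given by Theorem 1 for $D=1$. Every source supported in $F$ has block entropy below $(\lambda_q+\eta)t$. Apply Lemma 2. ∎

The core of Theorem 1 is the following statement. Its point is that $c_0$ does not depend on $t$.

**Proposition 1** (A small unavoidable set). *For all $\eta,\tau\in(0,1)$ there are $c_0>0$ and $t_0$ such that the following holds for every $q$ and every power of two $t\ge t_0$. There is a set $E\subseteq[q]^t$ of density at most $\tau$ with $\Pr[Y\in E]\ge c_0$ for every source $Y$ of total deficiency at most $(\Delta_q-\eta)t$.*

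In both proofs we may assume $\eta\le\Delta_q$, since otherwise there is no such $Y$. We will use
$$\frac{\Delta_q-\eta}{\Delta_q-\eta/2}\le1-\frac\eta3 , \tag{2}$$
which follows from $\Delta_q<\frac32$.

*Proof of Theorem 1.* Apply Proposition 1 with parameters $\eta/2$ and $\tau=\eta/24$. Let $\ell$ be a power of two with
$$6D/\eta\le t/\ell<12D/\eta .$$
If $c$ is small enough, such an $\ell$ exists and is at least $t_0$. Let $E\subseteq[q]^\ell$ be the resulting set.

Cut off $n=\lfloor t/\ell\rfloor$ consecutive segments of length $\ell$ from $[t]$. Let $F$ consist of the strings that have no segment in $E$. Its density is at least $(1-\tau)^n\ge2^{-2\tau n}\ge2^{-D}$.

Suppose $d([t])\le(\Delta_q-\eta)t$. By (2), at most $(1-\eta/3)t/\ell$ segments have deficiency above $(\Delta_q-\eta/2)\ell$. At least $\eta t/(3\ell)-1\ge D$ segments remain. Each of them lies in $E$ with probability at least $c_0$, given any past. Hence $\Pr[Y\in F]\le(1-c_0)^D\le2^{-cD}$ for small enough $c$. ∎

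*Proof of Proposition 1.* Take $a,b,g$ and the traps from Lemma 3 with parameter $\eta/2$. If $L\le t$ is a power of two and $y\in[t]$, the *$L$-probe at $y$* is the dyadic interval of length $L$ containing $y$. For a given string $x$, a probe *falls into $E_z$* if the restriction of $x$ to the probe belongs to $E_z$.

**Scales.** Let $r\ge2$ be a large integer depending only on $\eta$. Let $J$ be the least integer with $2^{J^3}\ge t$, and take $t_0$ large enough that $J>r$. For $r\le j\le J$ put
$$N_j=\min\{t,2^{j^3}\},\qquad\theta_j=4^{-2j^2}.$$
We use two partitions of $[t]$ into equal intervals: one into $N_j$ *$j$-cells*, and one into $4^{j^2}$ *$j$-windows*.

When working at a fixed level $r\le j<J$, we abbreviate
$$N=N_j=2^{j^3},\qquad N'=N_{j+1},\qquad K=4^{2j+1},\qquad\theta=\theta_{j+1}.$$
Each $j$-window consists of $K$ windows of level $j+1$, and $\theta_j=K^2\theta$. Let $L$ be the least power of two with $L\ge12j^2/a$, and put $\rho=2^{-aL}\le2^{-12j^2}$.

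Let $\Omega=[K]\times[N']$. Divide it into $N$ equal strata by assigning $(k,n)$ to the $j$-cell that contains the $n$-th $(j+1)$-cell. The set of seeds $\mathcal Z$ consists of all subsets of $\Omega$ of size at most $\rho|\Omega|$.

**Claim 1** (The parameters fit). *If $r$ is large enough in terms of $\eta$, then for every $r\le j<J$:*

1. *$L\le t\,4^{-(j+1)^2}$;*
2. *$\log|\mathcal Z|+1\le\theta^2N$;*
3. *$\rho|\Omega|\le\theta N'/2$;*
4. *$|\Omega|\,g^L\exp\!\big(-2^{-bL}\theta N'/(2L)\big)\le\theta$.*

*Proof of Claim 1.* The implied constants below depend only on $\eta$. We have $L=O(j^2)$ and $t>2^{j^3}$, which gives item 1. In particular, all windows have integer length.

Next, $|\Omega|\le N2^{3j^2+7j+3}$. Therefore
$$\log|\mathcal Z|\le\rho|\Omega|\log(|\Omega|+1)\le N2^{-9j^2+O(j)}.$$
On the other hand, $\theta^2N=N2^{-8(j+1)^2}$, and this tends to infinity. This gives item 2.

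Item 3 follows from $\rho K\le2^{-12j^2+4j+2}\le\theta/2$.

For item 4, note that $2^{-bL}\theta N'/(2L)\ge2^{j^3-O(j^2)}$, whereas $|\Omega|g^L/\theta\le2^{O(j^3)}$. ∎

At each level $j<J$, fix a sampler from Lemma 1, as item 2 permits.

**Committees.** To each $j$-window $I$ and each string $x$ we assign a committee $A(I)\subseteq[t]$. It contains exactly one position from every $j$-cell, and it depends only on $x_I$. Its members are spread over all of $[t]$ and need not lie in $I$.

For $j=J$, put $A(I)=[t]$. For $j<J$, let $I_1,\dots,I_K$ be the $(j+1)$-windows in $I$, from left to right. Let $y_{k,n}$ be the member of $A(I_k)$ in the $n$-th $(j+1)$-cell. For $z\in[g]^L$ define the bin
$$Z_z=\{(k,n)\in\Omega:\ y_{k,n}\in I\text{ and the $L$-probe at $y_{k,n}$ falls into }E_z\}.$$
By item 1 of Claim 1, the probes in this definition lie inside $I$. By Lemma 3(a), the average size of a bin is at most $\rho|\Omega|$. Let $Z$ be the first bin, in lexicographic order of $z$, that has size at most $\rho|\Omega|$. Then $Z\in\mathcal Z$, and we set
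$$A(I)=\{y_{k,n}:(k,n)\in\mathsf{Samp}(Z)\}.$$
This set has one position in each $j$-cell and depends only on $x_I$, as required.

**Good positions.** The construction above does not involve $Y$. Now fix $Y$ with $d([t])\le(\Delta_q-\eta)t$, and evaluate the committees at $x=Y$.

Call a dyadic interval $I$ *heavy* if $d(I)>(\Delta_q-\eta/2)|I|$. Let $G$ be the set of positions that lie in no heavy interval. For a window $I$ and a set $T\subseteq[t]$, write
$$\beta(I)=|G\cap I|/|I|,\qquad\mu(T)=|T|/t .$$

**Claim 2** (Many good positions). *We have $\mu(G)\ge\eta/3$. For every power of two $L\le t$, the $L$-probe at a position of $G$ falls into any given $E_z$ with probability at least $2^{-bL}$, conditioned on any value of the blocks before the probe.*

*Proof of Claim 2.* The maximal heavy intervals are disjoint, so by (2) they cover at most $(1-\eta/3)t$ positions. A probe at a position of $G$ is not heavy, so Lemma 3(b) applies to it. ∎

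**Claim 3** (Committees sample every fixed set). *For $r\le j\le J$, every $j$-window $I$ and every fixed $T\subseteq[t]$, with probability at least $1-\theta_j$,*
$$\frac{|A(I)\cap T|}{N_j}\ge\big(\beta(I)-4^{-j}\big)\mu(T)-\theta_j. \tag{3}$$

*Proof of Claim 3.* We use downward induction on $j$. For $j=J$ the left side equals $\mu(T)$, so (3) holds.

Let $j<J$ and put $\xi=4^{-j-1}$, so that $1/K\le\xi$. Call $I_k$ *rich* if $\beta(I_k)\ge2\xi$. If at most one $I_k$ is rich, then $\beta(I)\le3\xi<4^{-j}$ and (3) is trivial. Otherwise let $u<v$ be the last two rich indices. Only one rich window follows $I_u$, so
$$\frac1K\sum_{k\le u}\beta(I_k)\ge\beta(I)-3\xi . \tag{4}$$
We will sample from the committees of $I_1,\dots,I_u$, and use $I_v$ to show that the seed is unpredictable.

Put $T^*=G\cap I_v$. This is a fixed set with $\mu(T^*)\ge2\xi\,4^{-(j+1)^2}$. Apply the induction hypothesis to $(I_k,T)$ for every $k\le u$, and to $(I_u,T^*)$. All these inequalities hold together with probability at least $1-(K+1)\theta$. They depend only on the blocks up to the end of $I_u$. Fix a value of those blocks for which they hold.

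The following two sets are now determined:
$$\Gamma=\{(k,n):k\le u,\ y_{k,n}\in T\},\qquad Q=\{(u,n):y_{u,n}\in T^*\}.$$
By (4) and the induction hypothesis,
$$\frac{|\Gamma|}{|\Omega|}\ge\frac1K\sum_{k\le u}\big((\beta(I_k)-\xi)\mu(T)-\theta\big)\ge(\beta(I)-4\xi)\mu(T)-\theta. \tag{5}$$
Since $I_u$ is rich and $\xi^2\ge4^{-(j+1)^2}$, we also have
$$\frac{|Q|}{N'}\ge2\xi^2\,4^{-(j+1)^2}-\theta\ge\theta .$$

Fix a seed $Z^*\in\mathcal Z$ and a label $z$. We bound the conditional probability that $Z_z=Z^*$. By item 3 of Claim 1, $|Q\setminus Z^*|\ge\theta N'/2$. The elements of $Q\setminus Z^*$ name distinct positions of $G\cap I_v$. They therefore determine at least $\theta N'/(2L)$ distinct $L$-probes, and these probes are disjoint.

All these probes lie in $I_v$, hence after the blocks that we have fixed. If $Z_z=Z^*$, none of them falls into $E_z$. Exposing them from left to right and using Claim 2, we get
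$$\Pr[Z_z=Z^*]\le\exp\!\big(-2^{-bL}\theta N'/(2L)\big).$$

Fewer than $|\Omega|$ seeds are bad for $\Gamma$, and there are $g^L$ labels. By item 4 of Claim 1, the conditional probability that any bin is a bad seed is at most $\theta$. Outside this event, (5) gives
$$\frac{|A(I)\cap T|}{N}\ge\frac{|\mathsf{Samp}(Z)\cap\Gamma|}{N}\ge(\beta(I)-4^{-j})\mu(T)-2\theta .$$
The total failure probability is at most $(K+2)\theta\le\theta_j$, and $2\theta\le\theta_j$. This proves (3). ∎

**The final inspection.** The committees of all $r$-windows together have at most $4^{r^2}2^{r^3}$ members, a number independent of $t$. Choose a power of two $L_*$ such that
$$4^{r^2}2^{r^3}2^{-aL_*}\le\tau .$$
Enlarge $t_0$ so that the $r$-windows have length at least $L_*$.

For $z\in[g]^{L_*}$, let $E^*_z$ be the set of strings $x$ for which the $L_*$-probe at one of these members falls into $E_z$. By Lemma 3(a), each $x$ belongs to at most a $\tau$ fraction of the sets $E_z^*$. Hence one of them has density at most $\tau$. Call it $E$. This choice does not depend on $Y$.

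It remains to bound $\Pr[Y\in E]$ from below. We may assume that $r$ was chosen with $3\cdot4^{-r}<\eta/3$. At least two $r$-windows then have $\beta\ge2\cdot4^{-r}$, since otherwise $\mu(G)\le2\cdot4^{-r}+4^{-r^2}<\eta/3$, contrary to Claim 2.

Let $I$ and $I'$ be two such windows, with $I$ to the left of $I'$. For $T=G\cap I'$, the right side of (3) is at least
$$2\cdot4^{-2r-r^2}-4^{-2r^2}>0 .$$
So with probability at least $1-\theta_r\ge\frac12$, the committee $A(I)$ contains a position of $G\cap I'$. The first such position is determined by $Y_I$, and its $L_*$-probe lies in $I'$. By Claim 2, this probe falls into the chosen trap with conditional probability at least $2^{-bL_*}$. Thus $\Pr[Y\in E]\ge c_0:=2^{-bL_*-1}$. ∎

### B. Matching Upper Bounds

The upper bounds give more than a chain rule. On every part, each block is nearly flat given the preceding blocks.

**Theorem 2** (Covering a source by trees). *Let $X$ be a source on $[q]^t$ that misses at most $D$ bits, and let $\delta\in(0,1]$ and $\epsilon\in(0,1)$. Put*
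$$R=\Big\lfloor\frac{D+\log(2/\epsilon)}{\delta}\Big\rfloor+1,\qquad\Lambda=D+\log(2R/\epsilon).$$
*There is a family $\mathcal B$ of disjoint trees, of total probability at least $1-\epsilon$, such that on each $B\in\mathcal B$, of shape $w$,*
$$\frac{2^{-\delta}}{w_i}\le\Pr[X_i=x_i\mid X_{<i}=x_{<i},\,X\in B]\le\frac{2^{\delta}}{w_i}\qquad(x\in B,\ i\in[t]). \tag{6}$$
*The family can be chosen to satisfy either one of the following.*

*(a) $|\mathcal B|\le R\,\lceil h_q^{\,t}\ln(4/\epsilon)\rceil$.*

*(b) Provided that $\Lambda\le t$, every tree has $\log|B|\ge\lambda_qt-4\sqrt{\Lambda t}$, and hence $\log|\mathcal B|\le\Delta_qt+4\sqrt{\Lambda t}$.*

*Proof.* Discard the points of probability below $\epsilon q^{-t}/2$. Their total mass is at most $\epsilon/2$. Divide the remaining points into at most $R$ classes, so that within a class the probabilities differ by a factor of at most $2^\delta$.

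Every tree inside one class satisfies (6). Indeed, all its prefixes of a given length have the same number of completions, so their masses within the tree differ by a factor of at most $2^\delta$.

For (a), let $V$ be a nonempty set whose largest tree has size $M$. Since $\sum_{w\in[q]^t}1/\|w\|=h_q^{\,t}$, Lemma 4 gives
$$|V|\le\#\{w:\|w\|\le M\}\le Mh_q^{\,t}.$$
In each class, repeatedly remove a largest remaining tree, stopping if the class is exhausted. After $\lceil h_q^{\,t}\ln(4/\epsilon)\rceil$ steps, at most an $\epsilon/4$ fraction of its points is left. As $\delta\le1$, these points carry at most an $\epsilon/2$ fraction of its mass.

For (b), (1) implies $\mathbb E(C\ln2)^n\le n!$ for every $n$. For $0<\alpha\le\frac12$ it follows that
$$\mathbb E\,2^{\alpha C}\le1+\alpha\Delta_q\ln2+\sum_{n\ge2}\alpha^n\le2^{\alpha\Delta_q}e^{2\alpha^2}.$$
Take $\alpha=\frac12\sqrt{\Lambda/t}$. For a uniformly random shape $w$, the quantity $t\log q-\log\|w\|$ is a sum of $t$ independent copies of $C$. Markov's inequality gives
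$$\Pr\big[\log\|w\|<\lambda_qt-4\sqrt{\Lambda t}\,\big]\le e^{\Lambda/2}\,2^{-2\Lambda}\le2^{-\Lambda}.$$
By Lemma 4, every set with more than $2^{-\Lambda}q^t$ points therefore contains a tree of the required size. Remove such trees from each class for as long as possible. The mass left in all classes together is at most $R\,2^{-\Lambda}2^D=\epsilon/2$. Since the trees are disjoint, their number is at most $q^t$ divided by their minimum size. ∎

Part (a) is nearly attained by the hyperbolic cross.

**Theorem 3** (The most expensive sources). *For all $q$ and $t$, there is a source on $[q]^t$ for which every $(m,s,\frac12)$-spoiler satisfies*
$$m+s\ge t\log h_q-\log(1+t\ln q)-1 .$$

*Proof.* For real $M\ge1$, put $F_M=\{x\in[q]^t:\|x\|\le M\}$. Let $Y$ be supported in $F_M$. Build a string in its support by choosing, at each step, the largest symbol that is possible given the earlier choices. At step $i$ at least $2^{H_\infty(Y_i\mid Y_{<i})}$ symbols are possible, so the chosen symbol is at least this large. Hence $H_{\rm blk}(Y)\le\log M$.

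By Lemma 2, the uniform source on $F_M$ requires $m+s\ge\log(|F_M|/M)-1$. Let $\gamma\ge1$ be the maximum of $|F_M|/M$ over $1\le M\le q^t$. Then
$$h_q^{\,t}=\int_1^\infty\frac{|F_M|}{M^2}\,dM\le\gamma\,t\ln q+1\le\gamma(1+t\ln q).$$
Choose $M$ attaining the maximum. ∎

**Corollary 2** (The number of spoiled bits). *For $0<\epsilon\le\frac12$, let $m_\epsilon(X)$ be the least $m$ such that $X$ has an $(m,1,\epsilon)$-spoiler.*

*(a) If $\epsilon$ is fixed and $1\le D=o(t)$, the maximum of $m_\epsilon(X)$ over sources missing at most $D$ bits is $(\Delta_q\pm o(1))t$, uniformly in $q$.*

*(b) The maximum over all sources on $[q]^t$ is*
$$t\log h_q\pm O\big(\log t+\log\log2q+\log\log(4/\epsilon)\big).$$

*Proof.* The lower bounds are Corollary 1 and Theorem 3. For the upper bounds, apply Theorem 2 with $\delta=1/t$. Let $S$ name the tree containing $X$, with one additional value for uncovered points. By (6),
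$$H_{\rm blk}(X\mid X\in B)\ge\log|B|-1\ge H_\infty(X\mid X\in B)-1. \tag{7}$$
In case (a) we have $\Lambda=o(t)$, and we use Theorem 2(b). In case (b) we use Theorem 2(a) with $D=t\log q$. ∎

## V. Applications

Many arguments do not need a short spoiler. They only need the source to be close to a mixture of block sources of high entropy. Let $H^\epsilon_{\rm mix}(X)$ be the supremum of all $\kappa$ such that $X$ is within distance $\epsilon$ of a convex combination of sources of block entropy at least $\kappa$. The number of components is unrestricted, and each component may have its own deficiencies $d_1,\dots,d_t$.

**Corollary 3** (Entropy lost in splitting a source into blocks).

*(a) Let $\eta,c,D$ be as in Theorem 1. Some source $X$ missing at most $D$ bits satisfies $H^\epsilon_{\rm mix}(X)\le(\lambda_q+\eta)t$ for every $\epsilon<1-2^{-cD}$.*

*(b) Fix $\epsilon\in(0,1)$, and let $t\to\infty$ with $D\to\infty$ and $D=o(t)$. The infimum of $H^\epsilon_{\rm mix}(X)$ over sources missing at most $D$ bits is $(\lambda_q\pm o(1))t$.*

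*Proof.* For (a), let $X$ be uniform on the set $F$ of Theorem 1. Every mixture of sources of block entropy at least $(\lambda_q+\eta)t$ gives $F$ probability at most $2^{-cD}$. Its distance from $X$ is therefore at least $1-2^{-cD}$.

Part (a) gives the upper estimate in (b). For the lower estimate, apply Theorem 2(b) with $\delta=1/t$. The source $X$ is $\epsilon$-close to its conditioning on the union of the trees. This conditioned source is a mixture whose components have block entropy at least $\lambda_qt-4\sqrt{\Lambda t}-1$, by (7). ∎

**Remark 1** (Sampling by splitting and recombining). The proof of the sampling lemma in [Sko17] first passes to block sources, and then adds up the conditional entropies of the sampled blocks. By Corollary 3(b), the first step can lose $\Delta_q/\log q-o(1)$ in entropy rate, even when the original rate is $1-o(1)$. For bits, it can reduce the rate to $\frac12+o(1)$. This loss belongs to the decomposition: sampling itself nearly preserves the rate [Vad03].

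## VI. Conclusion

For sources that miss between one and $o(t)$ bits of min-entropy, a strong chain rule costs $\Delta_q$ spoiled bits per block asymptotically in the worst case. For arbitrary sources the cost is $\log h_q$ per block, up to logarithmic terms in the total. For binary sources these constants are $\frac12$ and $\log\frac32$.

The set in Theorem 1 is not explicit, and our constant $c(\eta)$ is very small. It remains open to find an explicit example, and to determine the best trade-off between the entropy loss and the smoothing error when exactly one bit is missing.
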